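\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{fullpage}

\newcommand{\R}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\dd}{{\rm d}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cK}{{\mathcal K}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{\bf Best possible estimation of the average number of\\
crossings for non-Markov switching processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a particle switches at random between finitely many known vector fields of $\R^d$, and that you record $n$ independent trajectories, without noise, every $h$ units of time. How accurately can you estimate the average number of crossings of a hypersurface? We assume that the switching intensity is bounded, with arbitrary dependence on the past, and that the fields are transversal to the hypersurface, two of them crossing it in opposite directions. If these two fields are analytic, or satisfy a constant rank condition, then no estimator has a worst-case error of smaller order than $n^{-1/2}+h^{d+1}$, and Kac-Rice plug-in estimators do not get below order $h$. The first bound is attained, from positions alone, for controllable affine systems with two modes. For almost every smooth system in dimension $d\geq2$, the order $n^{-1/2}+h^d$ is attained; it is optimal when $d\geq3$ and there are more than $d$ modes. Smoothness alone creates no barrier: for any prescribed rate, there are $C^\infty$ planar fields for which the discretization error decays at least that fast.
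\end{abstract}

\section{Introduction}

A trajectory recorded on a temporal grid may cross a threshold and come back between two measurements. Counting the visible crossings therefore tends to underestimate their average number. Aza\"is and Genadot \cite{AG} asked whether one can do better for piecewise smooth processes, which follow an ordinary differential equation between random times and need not be Markov. Building on \cite{BL,DM}, they proved a non-stationary Kac-Rice formula. When the position $X$ follows the vector field $r_Y$ selected by a discrete mode $Y$, it gives the average number of crossings of a hypersurface $S$ within $[0,H]$ as
\begin{equation}\label{eq:kr}
\sum_{y}\int_S|(r_y(x),\nu(x))|\int_0^H p_t(x,y)\,\dd t\,\sigma(\dd x),
\end{equation}
where $\nu$ is the unit normal, $\sigma$ the surface measure and $p_t$ the density of $(X(t),Y(t))$. They replaced $p_t$ at the grid times by a kernel estimator, proved consistency, and observed in simulations that this use of the velocities often beats counting. They gave no rate of convergence and no lower bound.

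\smallskip\noindent
We determine how far this method can be improved when the position is continuous and all that is known about the switching is a bound on its intensity. Throughout, the fields are known and transversal to $S$, and two of them, $r_+$ and $r_-$, cross $S$ in opposite directions at a point where the initial density is positive. The answer is geometric. Let $\ell\leq d+1$ be the rank of the Lie algebra generated by $\partial_t+r_+$ and $\partial_t+r_-$, and assume that it is constant near this point. For analytic fields this can always be arranged. With $n$ trajectories and a time step $h$, we prove that
\begin{equation}\label{eq:main}
\text{minimax error}\ \geq\ c\,\big(n^{-1/2}+h^{\ell}\big),
\end{equation}
even if the modes, and hence the velocities, are observed (Theorem \ref{th:barrier}). The reason is that $\ell-1$ further switches are enough to hide whether a first switch took place just before or just after $S$ was reached. Under the same assumptions, the worst-case error of Kac-Rice estimators is at least of order $h$, whatever the kernel, the deterministic bandwidth and the quadrature rule (Theorem \ref{th:marg}). Plain counting already achieves this order of discretization error.

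\smallskip\noindent
The gap between $h$ and $h^\ell$ is real, and it widens with the dimension. Consider the estimator that joins the observed positions by the path with the fewest switches. It matches \eqref{eq:main} for affine systems with two modes, and every exponent from $2$ to $d+1$ occurs (Theorem \ref{th:affine}). For almost every smooth system in dimension $d\geq2$, its error is $O(n^{-1/2}+h^d)$. This is the exact minimax rate when $d\geq3$ and there are more than $d$ modes (Theorem \ref{th:generic}). In these cases of exact rate, measuring the velocities gains at most a constant factor. Finally, the rank condition cannot be dropped: for $C^\infty$ fields there is no universal barrier in $h$ (Theorem \ref{th:flat}).

\smallskip\noindent
To our knowledge, no lower bound for this problem has been published. Optimality results for functionals of a sampled path exist for occupation and local times of Brownian and L\'evy processes \cite{Alt,ALG,IP}. For piecewise deterministic Markov processes, minimax bounds are known for the jump rate when the jumps are observed \cite{KrS}. Truncating the number of switches between two measurements is used in \cite{CBB} to approximate the law of sampled velocity-jump processes. Brackets of the fields $\partial_t+r_y$ are known to govern the absolute continuity of randomly switched flows \cite{BH,BLMZ}, through an argument of Krener \cite{Kre} which we also use. We need it at the scale $h$, and for this we rely on the nilpotent approximation of sub-Riemannian geometry \cite{Bel,Jean}. The uniqueness argument for affine systems is the classical one for Chebyshev systems \cite{KS}, and the dimension count for generic systems is in the spirit of \cite{SYC}.

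\smallskip\noindent
Section \ref{s:model} sets up the model. Lower bounds are stated in Section \ref{s:lower}, and estimators with their rates in Section \ref{s:upper}. The corresponding proofs are in Appendices \ref{app:lower} and \ref{app:upper}.

\section{Switching processes and statistical framework}\label{s:model}

\subsection{Definitions and background material}

\subsubsection{A class of switching processes}

Let $\cY$ be a finite set of modes. For $y\in\cY$, let $r_y$ be a globally Lipschitz $C^\infty$ vector field on $\R^d$, with flow $\phi_y^t$. A \emph{path} is a pair $Z=(X,Y)$, where $Y$ is right-continuous and piecewise constant with finitely many switches, $X$ is continuous, and $\dot X=r_Y(X)$ between switches. The pieces on which $Y$ is constant are its \emph{legs}, their endpoints are its \emph{vertices}, and the sequence of its modes is its \emph{word}. We write $J(t)$ for the number of switches up to time $t$ and $(\cF_t)$ for the natural filtration.

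\smallskip\noindent
Fix $H>0$, $\Lambda>0$ and a continuous, compactly supported probability density $p_0$ on $\R^d\times\cY$.

\begin{definition}
The class $\cP$ consists of the laws $P$ of paths on $[0,H]$ with initial density $p_0$ such that
\[
\EE_P[J(t)-J(s)\mid\cF_s]\leq\Lambda(t-s),\qquad 0\leq s\leq t\leq H.
\]
\end{definition}

\noindent
Equivalently, $J$ has a predictable intensity bounded by $\Lambda$. These are piecewise smooth processes in the Euclidean-mode setting of \cite{AG}.

\subsubsection{The crossing surface}

Let $S=\{\rho=0\}$, where $\rho:\R^d\to\R$ is $C^\infty$, and write $r_y\rho=(r_y,\nabla\rho)$. We do not require $S$ to be compact. Fix a compact set $\cK$ whose interior contains the closure of the set of positions reachable within $[0,H]$ from the support of $p_0$. The next two assumptions are in force throughout the paper.

\begin{assumption}\label{as:trans}
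For every $y\in\cY$, the function $r_y\rho$ does not vanish on $S\cap\cK$.
\end{assumption}

\begin{assumption}\label{as:opp}
There are a point $x^*\in S$ and two modes, denoted by $+$ and $-$, such that $r_+\rho(x^*)>0>r_-\rho(x^*)$ and $p_0(x^*,+)>0$.
\end{assumption}

\noindent
Let $N$ be the number of times $t\in[0,H]$ with $X(t)\in S$. Almost surely no switch occurs on $S$ (see Appendix \ref{app:recon}), so these are continuous crossings in the sense of \cite{AG}. The quantity to be estimated is $C_S(P)=\EE_PN$.

\subsubsection{The bracket rank}

Consider the vector fields $V_\pm=\partial_t+r_\pm$ on $\R\times\R^d$. Let $\ell(x)$ be the dimension of the space spanned at $(t,x)$ by $V_+$, $V_-$ and all their iterated Lie brackets. It does not depend on $t$, and $2\leq\ell(x)\leq d+1$ near $x^*$. The following assumption is made only where it is mentioned.

\begin{assumption}\label{as:rank}
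The function $\ell(\cdot)$ is equal to a constant $\ell$ on a neighborhood of $x^*$ in $\R^d$.
\end{assumption}

\noindent
It holds, for instance, under H\"ormander's condition $\ell(x^*)=d+1$.

\subsection{Observations and minimax risk}

Put $h=H/m$ and $t_j=jh$ for $0\leq j\leq m$. The interval $[t_j,t_{j+1}]$ is called cell $j$, and $N_j$ is the number of crossings in it. We observe $n$ independent paths $Z_1,\dots,Z_n$ of law $P$ at the times $t_j$. The fields, $S$, $p_0$ and $\Lambda$ are known. Define
\[
R_{n,m}=\inf_{\widehat C}\,\sup_{P\in\cP}\,\EE_P\big|\widehat C-C_S(P)\big|,
\]
where $\widehat C$ ranges over the measurable functions of the $Z_i(t_j)$. These data determine the velocity and all higher derivatives of $X_i$ at the grid times. Let $R^X_{n,m}\geq R_{n,m}$ be the same quantity when only the positions $X_i(t_j)$ may be used.

\smallskip\noindent
All bounds below hold for every $n\geq1$ and every sufficiently large $m$. The threshold for $m$ and the positive constants $c,K$ may depend on the model, but not on $n$ or $m$. Constants may change from line to line.

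\section{Lower bounds}\label{s:lower}

\subsection{A barrier for all estimators}

We call a law \emph{regular} if $Z(t)$ has a density $p_t(x,y)$ that is continuous in $(t,x)$, as required in \cite{AG}.

\begin{theorem}[Bracket barrier]\label{th:barrier}
Under Assumption \ref{as:rank}, there are regular laws $P_0,P_1\in\cP$, with $P_1$ depending on $m$, under which $(Z(t_0),\dots,Z(t_m))$ has the same distribution and for which $C_S(P_1)-C_S(P_0)\geq ch^\ell$. Moreover,
\[
R_{n,m}\geq c\,\big(n^{-1/2}+h^\ell\big).
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:barrier}.\end{proof}

\begin{corollary}[Analytic fields]\label{cor:analytic}
If $r_+$ and $r_-$ are real-analytic near $x^*$, then Assumptions \ref{as:opp} and \ref{as:rank} hold after an arbitrarily small displacement of $x^*$ within $S$. In particular, $R_{n,m}\geq c\,(n^{-1/2}+h^{d+1})$.
\end{corollary}
\begin{proof}See Appendix \ref{app:analytic}.\end{proof}

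\noindent
With many modes, the order in which they were visited can be hidden with $d$ switches.

\begin{theorem}[Many modes]\label{th:many}
Let $d\geq3$. Suppose that there are $d+1$ modes, including $+$ and $-$, whose velocities at $x^*$ are affinely independent. Then the conclusions of Theorem \ref{th:barrier} hold with $h^d$ in place of $h^\ell$.
\end{theorem}
\begin{proof}See Appendix \ref{app:many}.\end{proof}

\subsection{A barrier for Kac-Rice estimators}

Call an estimator \emph{additive} if it has the form
\[
\widehat C=\frac1n\sum_{i=1}^n\sum_{j=0}^m\psi_j(Z_i(t_j)),
\]
with bounded deterministic functions $\psi_j$ that may depend on $n$ and $m$. Inserting a kernel estimator and a quadrature rule on the grid into \eqref{eq:kr} gives an additive estimator, provided that the kernel is bounded and the bandwidth is deterministic. This covers the stationary and non-stationary estimators of \cite{AG} with such kernels and bandwidths.

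\begin{theorem}[One-time marginals]\label{th:marg}
Under Assumption \ref{as:rank}, there are regular laws $P_0,P_1\in\cP$, with $P_1$ depending on $m$, under which each $Z(t_j)$ has the same distribution and for which $C_S(P_1)-C_S(P_0)\geq ch$. Consequently, every additive estimator has a bias of absolute value at least $ch/2$ under one of these two laws.
\end{theorem}
\begin{proof}See Appendix \ref{app:marg}.\end{proof}

\noindent
The same pair of laws bounds the limiting error of any estimator that converges, as $n\to\infty$ on a fixed grid, to a function of the laws of the $Z(t_j)$. This applies to data-driven bandwidths whenever they give consistent plug-in estimates.

\begin{remark}
The law $P_1$ has memory within each cell, and we impose no uniform bound on the derivatives of its density. Our lower bounds concern the non-Markov class $\cP$. They make no claim about the subclass of Markov processes, from which the simulations of \cite{AG} are drawn, or about classes defined by smoothness of $p_t$.
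\end{remark}

\section{Estimation procedures and attainable rates}\label{s:upper}

\subsection{The reconstruction method}

\begin{definition}
The system $(r_y)$ is \emph{$k$-determined} if the following holds for all large $m$. For every word with at most $k$ switches, and for Lebesgue-almost every starting point and switching times in $(0,2h)$, the resulting path on $[0,2h]$ is the only path that has no more switches, has no switch at time $h$, and has the same positions at times $0$, $h$ and $2h$.
\end{definition}

\noindent
To cell $j$ attach the window $[t_{j'},t_{j'+2}]$, where $j'=\min(j,m-2)$. Consider the paths on this window that pass through the three observed positions and have at most $k$ switches, none of them at the middle time. If exactly one of these paths has the fewest switches, let $\widehat N_j$ be its number of crossings in cell $j$. Otherwise, let $\widehat N_j=0$. The reconstruction estimator $\widehat C^{\,k}$ is the average of $\sum_j\widehat N_j$ over the $n$ trajectories. It uses positions only.

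\begin{proposition}\label{pr:recon}
If the system is $k$-determined, then
\[
\sup_{P\in\cP}\EE_P\big|\widehat C^{\,k}-C_S(P)\big|\leq K\big(n^{-1/2}+h^{k+1}\big).
\]
For any system, the average number of sign changes of $j\mapsto\rho(X_i(t_j))$ satisfies this bound with $k=0$.
\end{proposition}
\begin{proof}See Appendix \ref{app:recon}.\end{proof}

\subsection{Affine systems}

\begin{theorem}[Exact rate for affine systems]\label{th:affine}
Let $\cY=\{+,-\}$ and $r_\pm(x)=Ax+b_\pm$. Put $b=b_+-b_-$ and $\kappa=\operatorname{rank}(b,Ab,\dots,A^{d-1}b)$. Then $\ell=\kappa+1$, the system is $\kappa$-determined, and
\[
c\,\big(n^{-1/2}+h^{\kappa+1}\big)\leq R_{n,m}\leq R^X_{n,m}\leq K\big(n^{-1/2}+h^{\kappa+1}\big).
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:affine}.\end{proof}

\noindent
The fields $r_\pm=\pm1$ of the one-dimensional examples in \cite{AG} give the rate $n^{-1/2}+h^2$. Every $\kappa\in\{1,\dots,d\}$ is realized by
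\begin{equation}\label{eq:chain}
r_\pm(x)=(\pm1,x_1,\dots,x_{\kappa-1},0,\dots,0),\qquad S=\{x_1=0\}.
\end{equation}
The controllable case $\kappa=d$ shows that Corollary \ref{cor:analytic} is sharp in every dimension. In that case, of order $n^{1/(2d+2)}$ measurements per trajectory are necessary and sufficient for an error of order $n^{-1/2}$. Additive estimators need at least of order $n^{1/2}$.

\subsection{Almost all systems}

For each ball $B$ with rational center and radius, fix a smooth $\chi_B\geq0$ supported in $B$ and equal to $1$ on the concentric ball of half the radius. Let $(\psi_i)_{i\geq1}$ enumerate the products of some $\chi_B$, a monomial and a coordinate vector. Choose $\epsilon_i>0$ with $\sum_i\epsilon_i\|\psi_i\|_{C^i}$ so small that Assumptions \ref{as:trans} and \ref{as:opp} hold for all the systems
\[
r^\theta_y=r_y+\sum_{i\geq1}\theta_{y,i}\,\epsilon_i\psi_i,\qquad \theta_{y,i}\in[-1,1].
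\]
``Almost every $\theta$'' refers to independent uniform $\theta_{y,i}$. These perturbations can be made arbitrarily small in the $C^\infty$ topology. The perturbed fields are fixed and known to the statistician.

\begin{theorem}[Rate for almost all systems]\label{th:generic}
Let $d\geq2$. For almost every $\theta$, the system $(r_y^\theta)$ is $(d-1)$-determined and satisfies
\[
c\,\big(n^{-1/2}+h^{d+1}\big)\leq R_{n,m}\leq R^X_{n,m}\leq K\big(n^{-1/2}+h^{d}\big).
\]
If $d\geq3$ and $|\cY|\geq d+1$, then for almost every $\theta$ both risks are of exact order $n^{-1/2}+h^d$.
\end{theorem}
\begin{proof}See Appendix \ref{app:generic}.\end{proof}

\noindent
For $d=2$, or with at most $d$ modes, we do not determine the exact generic rate between these two bounds.

\subsection{Smooth systems without a barrier}

\begin{theorem}\label{th:flat}
Let $(\varepsilon_m)$ be any sequence of positive numbers. There is a compactly supported $g\in C^\infty(\R)$ such that the planar system $r_\pm(x)=(\pm1,g(x_1))$, with $S=\{x_1=0\}$, satisfies
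\[
R^X_{n,m}\leq K\big(n^{-1/2}+\varepsilon_m\big).
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:flat}.\end{proof}

\begin{remark}
The upper bounds of this section use exact positions, as in the observation model of \cite{AG}. We claim neither computational efficiency nor stability under measurement noise. The lower bounds on $R_{n,m}$ remain valid when independent noise is added.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{Alt} R. Altmeyer. Approximation of occupation time functionals. arXiv:1706.03418.
\bibitem{ALG} R. Altmeyer and R. Le Gu\'evel. Optimal $L^2$-approximation of occupation and local times for symmetric stable processes. arXiv:2108.11632.
\bibitem{AG} R. Aza\"is and A. Genadot. Estimation of the average number of continuous crossings for non-stationary non-diffusion processes. arXiv:1703.10192.
\bibitem{BH} Y. Bakhtin and T. Hurth. Invariant densities for dynamical systems with random switching. arXiv:1203.5744.
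\bibitem{Bel} A. Bella\"iche. The tangent space in sub-Riemannian geometry. In \emph{Sub-Riemannian Geometry}, Progr. Math. 144, Birkh\"auser, 1996.
\bibitem{BLMZ} M. Bena\"im, S. Le Borgne, F. Malrieu and P.-A. Zitt. Qualitative properties of certain piecewise deterministic Markov processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 51 (2015).
\bibitem{BL} K. Borovkov and G. Last. On Rice's formula for stationary multivariate piecewise smooth processes. arXiv:1009.3885.
\bibitem{CBB} A. Ceccarelli, A. P. Browning and R. E. Baker. Approximate solutions of a general stochastic velocity-jump model subject to discrete-time noisy observations. arXiv:2406.19787.
\bibitem{DM} F. Dalmao and E. Mordecki. Rice formula for processes with jumps and applications. arXiv:1212.5938.
\bibitem{IP} J. Ivanovs and M. Podolskij. Optimal estimation of some random quantities of a L\'evy process. arXiv:2001.02517.
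\bibitem{Jac} J. Jacod. Multivariate point processes: predictable projection, Radon-Nikodym derivatives, representation of martingales. \emph{Z. Wahrsch. Verw. Gebiete} 31 (1975).
\bibitem{Jean} F. Jean. Control of nonholonomic systems and sub-Riemannian geometry. arXiv:1209.4387.
\bibitem{KS} S. Karlin and W. J. Studden. \emph{Tchebycheff Systems}. Interscience, 1966.
\bibitem{KrS} N. Krell and E. Schmisser. Nonparametric estimation of jump rates for a specific class of piecewise deterministic Markov processes. arXiv:1901.10166.
\bibitem{Kre} A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. \emph{SIAM J. Control} 12 (1974).
\bibitem{Nag} T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. \emph{J. Math. Soc. Japan} 18 (1966).
\bibitem{SYC} T. Sauer, J. A. Yorke and M. Casdagli. Embedology. \emph{J. Stat. Phys.} 65 (1991).
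\end{thebibliography}

\appendix

\section{Proofs of Section \ref{s:lower}}\label{app:lower}

\subsection{From one cell to the whole grid}

A path on $[0,h]$ with $k$ switches is described by its word $w$, its starting point $x$ and its switching times $hs_1<\dots<hs_k$, with $s_i\in(0,1)$. For a function $F$ of such paths, write $\int F=\sum_w\int F\,\dd x\,\dd s$. The number of crossings of the path is $N_0$.

\begin{lemma}\label{lem:tilt}
There is a neighborhood $U$ of $x^*$ with the following property. Fix $k\geq1$. Suppose that for each small $h$ there is a continuous, compactly supported function $F$ of the paths with $k$ switches, vanishing unless $x\in U$, such that $|F|\leq K$, $\int FN_0\geq ch$, and
\begin{equation}\label{eq:M}
\int F\,\varphi(Z(0))=\int F\,\varphi(Z(h))=0\quad\text{for all bounded Borel }\varphi.
\end{equation}
Then there are regular $P_0,P_1\in\cP$ under which each $Z(t_j)$ has the same law, with $C_S(P_1)-C_S(P_0)\geq ch^k$. If moreover
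\begin{equation}\label{eq:J}
\int F\,\varphi(Z(0),Z(h))=0\quad\text{for all bounded Borel }\varphi,
\end{equation}
then $(Z(t_j))_{0\leq j\leq m}$ has the same law under $P_0$ and $P_1$, and $R_{n,m}\geq c\,(n^{-1/2}+h^k)$.
\end{lemma}

\begin{proof}
\emph{The two laws.} Under $P_0$, let the initial density be $p_0$ and let $Y$ jump to each other mode at rate $\lambda=\Lambda/(2|\cY|)$. The total rate $\bar\lambda$ is at most $\Lambda/2$, and $Z$ is Markov. The density $p_t$ of $Z(t)$ is a sum over words of integrals, over the switching times, of $p_0$ transported by the flows. It is continuous by dominated convergence. Keeping only the paths that start in mode $+$ and switch at most once, we find $\tau\in(0,H/2)$ and a neighborhood $U$ of $x^*$ such that $p_t(x,y)\geq c$ for all $t\in[\tau,2\tau]$, $x\in U$ and $y\in\cY$.

For $t_j\in[\tau,2\tau]$, let $f_j$ be the value of $F$ at the path on cell $j$, multiplied by $\epsilon/p_{t_j}(Z(t_j))$. We set $f_j=0$ off the support of $F$, and $f_j\equiv0$ for the other $j$. Fix $\epsilon>0$, independent of $h$, so that $|f_j|\leq1/3$. Under $P_0$, a path on cell $j$ with word $(y_0,\dots,y_k)$ has density $p_{t_j}(x,y_0)(\lambda h)^ke^{-\bar\lambda h}$ in $(x,s)$. Hence, for $t_j\in[\tau,2\tau]$ and a function $\Psi$ of the path on cell $j$,
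\begin{equation}\label{eq:cell}
\EE_0[f_j\Psi]=\epsilon(\lambda h)^ke^{-\bar\lambda h}\int F\Psi.
\end{equation}
By \eqref{eq:M}, $\EE_0[f_j\mid Z(t_j)]=\EE_0[f_j\mid Z(t_{j+1})]=0$. So $L_j=\prod_{i<j}(1+f_i)$ is a positive $(\cF_{t_j})$-martingale, and $P_1=L_mP_0$ is a probability with initial density $p_0$. For $t_j\leq s\leq t\leq t_{j+1}$, Bayes' formula gives
\[
\EE_1[J(t)-J(s)\mid\cF_s]=\frac{\EE_0[(1+f_j)(J(t)-J(s))\mid\cF_s]}{\EE_0[1+f_j\mid\cF_s]}\leq2\bar\lambda(t-s).
\]
Summing over cells shows that $P_1\in\cP$.

\emph{Marginals and crossings.} Suppose that $Z(t_j)$ has the same law under $P_0$ and $P_1$. For a function $\Psi$ of the path on cell $j$, the Markov property of $P_0$ gives
\begin{equation}\label{eq:ind}
\EE_1\Psi=\EE_0\big[L_j\,\EE_0[(1+f_j)\Psi\mid Z(t_j)]\big]=\EE_0[(1+f_j)\Psi].
\end{equation}
Taking $\Psi=\varphi(Z(t_{j+1}))$ proves, by induction, that all the marginals on the grid agree. Taking $\Psi=N_j$ and summing \eqref{eq:cell} over at least $c/h$ cells gives $C_S(P_1)-C_S(P_0)\geq ch^k$. Taking $\Psi=\varphi(Z(t))$ shows that, on each closed cell, the density of $Z(t)$ differs from $p_t$ by an integral over $s$ of $F$ transported by the flows. This is again continuous by dominated convergence, so $P_1$ is regular.

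\emph{The risk.} Assume \eqref{eq:J}. Under $P_0$, given all the $Z(t_j)$, the paths on the cells are independent, and the law on cell $j$ depends only on $Z(t_j)$ and $Z(t_{j+1})$. Thus $L_m$ has conditional expectation $1$, and the observations have the same law under $P_0$ and $P_1$. It follows that $R_{n,m}\geq ch^k$.

Finally, fix one large $m_0$ and one nonzero $f=f_j$ built on that grid. The argument above shows that $P'=(1+n^{-1/2}f)P_0$ belongs to $\cP$ and that $C_S(P')-C_S(P_0)=cn^{-1/2}$. The $\chi^2$ divergence between the $n$-fold products of $P'$ and $P_0$ is at most $(1+\frac1{9n})^n-1<1$, so their total variation distance is at most $1/2$. By Le Cam's two-point argument, the errors of any estimator under these two laws add up to at least $cn^{-1/2}/2$.
\end{proof}

\subsection{Proof of Theorem \ref{th:barrier}}\label{app:barrier}

We use the nilpotent approximation theorem (\cite{Bel}, \cite[Section 3]{Jean}) in the following form.

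\begin{quote}
Let $V_\pm$ be smooth vector fields on an $\ell$-dimensional manifold which, together with their iterated brackets, span the tangent space at a point $p$. There are coordinates centered at $p$ and integer weights $\alpha_1,\dots,\alpha_\ell\geq1$ such that, with $\delta_h=\operatorname{diag}(h^{\alpha_i})$, the fields $h\,\delta_h^*V_\pm$ converge as $h\downarrow0$, in $C^\infty$ on compact sets, to complete polynomial fields $\widehat V_\pm$. These fields and their iterated brackets span $\R^\ell$ at every point. The sum of the weights depends only on $V_\pm$ and $p$.
\end{quote}

\paragraph{Step 1: the endpoint map at scale $h$.}
By Assumption \ref{as:rank} and Frobenius' theorem, there are coordinates $(\xi,\eta)\in\R^\ell\times\R^{d+1-\ell}$ near $(0,x^*)$ with $V_\pm\eta=0$. The quoted theorem applies on each leaf $\{\eta=\text{const}\}$. For $z\in S$ near $x^*$, let $q(z)$ be the sum of the weights at $(0,z)$. This is a positive integer. After moving $x^*$ slightly within $S$, which preserves our assumptions, we may therefore suppose that $q(z)\geq q:=q(x^*)$ for all $z\in S$ near $x^*$.

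Let $y_i=+$ for even $i$ and $y_i=-$ for odd $i$. For $z\in S$ near $x^*$, for $u=(u_0,\dots,u_\ell)$ in a fixed large ball, and for small real $h$, put
\[
v_i=e^{hu_iV_{y_i}}\circ\cdots\circ e^{hu_0V_{y_0}}(0,z),\qquad0\leq i\leq\ell,
\]
where $e^{tV}$ is the flow of $V$. Let $x_i\in\R^d$ be the space component of $v_i$. Let $D_i(z,u,h)$ be the determinant of the $\ell\times(\ell+1)$ matrix $\partial\xi(v_\ell)/\partial u$ with column $i$ deleted. It is smooth in all its variables, including at $h=0$.

Fix $z$ and use the coordinates of the quoted theorem at $(0,z)$. Then $\delta_h^{-1}v_\ell$ converges, in $C^1$ with respect to $u$, to $e^{u_\ell\widehat V_{y_\ell}}\circ\cdots\circ e^{u_0\widehat V_{y_0}}(0)$. Hence $h^{-q(z)}D_i$ converges to a nonzero constant times the corresponding minor $\widehat D_i(u)$ of this limit map. In particular $D_i=O(h^q)$ for every fixed $(z,u)$. By Taylor's formula,
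\[
D_i=h^q\widetilde D_i,
\]
with $\widetilde D_i$ smooth in $(z,u,h)$. At $z=x^*$ and $h=0$, the function $\widetilde D_0$ is a nonzero multiple of $\widehat D_0$.

\paragraph{Step 2: a nondegenerate configuration.}
Take $z=x^*$. We show by Krener's argument that the analytic function $\widehat D_0(0,u_1,\dots,u_\ell)$ is not identically zero. Let
\[
E_k(u_1,\dots,u_k)=e^{u_k\widehat V_{y_k}}\circ\cdots\circ e^{u_1\widehat V_{y_1}}(0).
\]
Since $V_-$ does not vanish and the weights are at least $1$, we have $\widehat V_-(0)\neq0$, so $E_1$ has rank $1$. Suppose that $E_k$ has rank $k<\ell$ somewhere. It then embeds a small open set as a $k$-dimensional submanifold, to which $\widehat V_{y_k}$ is tangent. The other field cannot be tangent to it everywhere, since all brackets would then be tangent too. At a point where it is not tangent, $E_{k+1}$ has rank $k+1$ for $u_{k+1}=0$. By induction, $E_\ell$ has rank $\ell$ somewhere, as claimed.

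We can thus choose $u^*=(0,u_1^*,\dots,u_\ell^*)$ such that $u_i^*>0$ for $i\geq1$, $\sum_iu_i^*<1$, $\widehat D_0(u^*)\neq0$, and
\[
\beta_i:=\sum_{k=1}^iu_k^*\,r_{y_k}\rho(x^*)\neq0,\qquad1\leq i\leq\ell.
\]
Note that $\beta_1<0$. Near $(z,u,h)=(x^*,u^*,0)$, the vector field
\[
W=\sum_{i=0}^\ell(-1)^i\,\frac{\widetilde D_i}{\widetilde D_0}\,\partial_{u_i}
\]
is smooth, and its $u_0$-component equals $1$. By Cramer's rule, $\xi(v_\ell)$ is constant along $W$ for $h>0$. Since $\eta(v_\ell)$ does not depend on $u$, the point $v_\ell$ is constant along $W$.

Let $\chi(z,u)\geq0$ be smooth, positive at $(x^*,u^*)$, and supported in a sufficiently small neighborhood of this point in $S\times\R^{\ell+1}$. Put $G=-\operatorname{div}_u(\chi W)$, which is bounded uniformly in small $h$. Integration by parts gives
\begin{align}
\int G\,\varphi(z,v_\ell)\,\sigma(\dd z)\,\dd u&=0,\label{eq:G1}\\
\int G\,\one_{\{u_0>0\}}\,\sigma(\dd z)\,\dd u&=\int\chi(z,0,u_1,\dots,u_\ell)\,\sigma(\dd z)\,\dd u_1\cdots\dd u_\ell=:\beta>0.\label{eq:G2}
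\end{align}
Identity \eqref{eq:G1} holds for smooth $\varphi$, hence for all bounded Borel $\varphi$. The number $\beta$ does not depend on $h$.

\paragraph{Step 3: the paths.}
Put $a=1-\sum_{i=0}^\ell u_i$. On the support of $\chi$, the numbers $a$, $a+u_0$ and $u_1,\dots,u_\ell$ are positive. Let $\gamma(z,u)$ be the path on $[0,h]$ that starts from $x=\phi_+^{-ha}(z)$ and has word $(y_0,\dots,y_\ell)$ and durations $h(a+u_0),hu_1,\dots,hu_\ell$. Its vertices are $x,x_0,\dots,x_\ell$, and $s_i=1-u_i-\dots-u_\ell$. The time component of $v_\ell$ is $h(1-a)$. Therefore both endpoints of $\gamma(z,u)$ are functions of $(z,v_\ell)$.

By transversality, $(z,t)\mapsto\phi_+^t(z)$ is a diffeomorphism near $(x^*,0)$, with a smooth positive Jacobian $\jmath(z,t)$. The map $u\mapsto(a,s)$ is affine with determinant $\pm1$. Hence
\[
\dd x\,\dd s=h\,\jmath(z,-ha)\,\sigma(\dd z)\,\dd u.
\]
Set $F=G/\jmath(z,-ha)$ on the paths $\gamma(z,u)$, and $F=0$ elsewhere. This function is continuous, compactly supported and uniformly bounded. By \eqref{eq:G1} it satisfies \eqref{eq:J}, hence also \eqref{eq:M}.

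For small $h$, the function $\rho$ is strictly monotone along each leg. We have $\rho(x)<0$, and $\rho(x_0)$ has the sign of $u_0$. For $i\geq1$,
\[
\rho(x_i)=h\sum_{k=0}^iu_k\,r_{y_k}\rho(z)+O(h^2),
\]
which has the sign of $\beta_i$ on the support of $\chi$. Since $\beta_1<0$, the first two legs both cross $S$ if $u_0>0$, and neither does if $u_0<0$. The other legs contribute a constant. Thus $N_0=2\cdot\one_{\{u_0>0\}}+\text{const}$ almost everywhere, and \eqref{eq:G1} and \eqref{eq:G2} give $\int FN_0=2\beta h$. Lemma \ref{lem:tilt} with $k=\ell$ completes the proof.

\subsection{Proof of Corollary \ref{cor:analytic}}\label{app:analytic}

In a small neighborhood of $x^*$ in $S$, choose a point at which $\ell(\cdot)$ is maximal. Since $\ell(\cdot)$ is lower semicontinuous, it is constant on $S$ near that point. By Nagano's theorem \cite{Nag}, a Lie algebra of analytic vector fields has an integral manifold through every point. Its rank is therefore constant along the flow of $V_+$. The orbits of $r_+$ through a neighborhood of the chosen point in $S$ fill a neighborhood of it in $\R^d$, which gives Assumption \ref{as:rank}. Assumption \ref{as:opp} persists by continuity, and Theorem \ref{th:barrier} applies with $\ell\leq d+1$.

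\subsection{Proof of Theorem \ref{th:many}}\label{app:many}

List the $d+1$ modes in a word $w=(y_0,+,-,y_3,\dots,y_d)$, and let $w'$ be obtained by exchanging $+$ and $-$. Since $d\geq3$, the two words have the same first and last letters. For either word, parametrize the paths by $x$ and by the fractions $\pi=(\pi_y)$ of time spent in each mode. The change from $s$ to $\pi$ preserves Lebesgue measure. Let $\pi^*$ be the center of the simplex.

For both words, $(X(h)-x)/h$ extends smoothly to $h=0$, where it equals $\sum_y\pi_yr_y(x)$. By affine independence and the implicit function theorem, there is a smooth map $T(x,\pi,h)$, defined near $(x^*,\pi^*,0)$ and with $T(x,\pi,0)=\pi$, such that the paths $(w,x,\pi)$ and $(w',x,T(x,\pi,h))$ have the same endpoint.

Put $c_y=\pi_y^*\,r_y\rho(x^*)$, so that $c_+>0>c_-$. If $\rho(x)/h$ is close to a number $\zeta^*$ and $(x,\pi,h)$ is close to $(x^*,\pi^*,0)$, then the values of $\rho/h$ at the vertices are close to $\zeta^*$ plus the partial sums of the $c_y$ along the word. These limiting values are the same for $w$ and $w'$, except at the vertex between the exchanged legs. With $e=\zeta^*+c_{y_0}$, the value there is $e+c_+$ for $w$ and $e+c_-$ for $w'$. Choose $\zeta^*$ such that
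\[
\max(e,\;e+c_++c_-)<0<e+c_+
\]
and none of the limiting values is zero. Then the path with word $w$ has exactly two more crossings than its partner.

On the word $w$, set $F=\chi(x,\rho(x)/h,\pi)$, where $\chi\geq0$ is a smooth bump with small support, positive at $(x^*,\zeta^*,\pi^*)$. On the word $w'$, let $-F$ be the density of the image of this measure under $(x,\pi)\mapsto(x,T(x,\pi,h))$. The Jacobian of this map tends to $1$, so $F$ is uniformly bounded. It satisfies \eqref{eq:J} by construction, and
\[
\int FN_0=2\int\chi(x,\rho(x)/h,\pi)\,\dd x\,\dd\pi\geq ch.
\]
Apply Lemma \ref{lem:tilt} with $k=d$.

\subsection{Proof of Theorem \ref{th:marg}}\label{app:marg}

We keep the notation of Appendix \ref{app:barrier}, and turn each switch of $\gamma(z,u)$ into a separate path with one switch. A path with word $(+,-)$ is determined by its switching point $\omega=(s,x')$, which means that it switches at time $hs$ and position $x'$. The switching points of $\gamma(z,u)$ are $\omega_i=(s_{i+1},x_i)$ for $0\leq i<\ell$. We also write $\omega_{-1}=(0,x)$ and $\omega_\ell=(1,x_\ell)$ for its endpoints. Define a signed measure $\mu$ on the paths with word $(+,-)$ by
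\[
\int\Psi\,\dd\mu=h\int G\,\sum_{i=0}^{\ell-1}(-1)^i\,\Psi(\omega_i)\,\sigma(\dd z)\,\dd u.
\]

Fix $i<\ell$ and $u_1,\dots,u_{\ell-1}$. The map $(z,hu_0)\mapsto x_i$ is the diffeomorphism $(z,t)\mapsto\phi_+^t(z)$ followed by fixed flows, and $s_{i+1}$ equals $-u_\ell$ plus a constant. So $(z,hu_0,u_\ell)\mapsto\omega_i$ is a diffeomorphism whose Jacobian is bounded above and below, uniformly in $h$. The same holds for the change of variables from $(s,x')$ to $(s,\phi_+^{-hs}(x'))$. Integrating over $u_1,\dots,u_{\ell-1}$, we see that $\mu$ has a continuous, compactly supported and uniformly bounded density $F$ in the coordinates of Lemma \ref{lem:tilt}.

A function of the starting point of the one-switch path has the form $\Psi(s,x')=\varphi(\phi_+^{-hs}(x'))$. It is constant along legs in mode $+$, so $\Psi(\omega_{i-1})=\Psi(\omega_i)$ for even $i$. Hence
\[
\sum_{i=0}^{\ell-1}(-1)^i\Psi(\omega_i)=\Psi(\omega_{-1})-\one_{\{\ell\text{ even}\}}\Psi(\omega_\ell).
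\]
A function of its final point has the form $\Psi(s,x')=\varphi(\phi_-^{h(1-s)}(x'))$. It satisfies $\Psi(\omega_{i-1})=\Psi(\omega_i)$ for odd $i$, and the same sum equals $\one_{\{\ell\text{ odd}\}}\Psi(\omega_\ell)$. In both cases the sum depends only on the endpoints of $\gamma(z,u)$. Thus \eqref{eq:G1} gives \eqref{eq:M}.

Near $x^*$, the function $\rho$ increases along the first leg of a one-switch path and decreases along the second. So, almost everywhere,
\[
N_0=2\cdot\one_{\{\rho(x')>0\}}-\one_{\{\rho(X(0))>0\}}-\one_{\{\rho(X(h))>0\}}.
\]
The last two terms integrate to zero by \eqref{eq:M}. On the support of $\chi$, the sign of $\rho(x_0)$ is that of $u_0$, and the signs of the other $\rho(x_i)$ are constant. Therefore $\int FN_0=2\beta h$, by \eqref{eq:G1} and \eqref{eq:G2}. Lemma \ref{lem:tilt} with $k=1$ provides $P_0$ and $P_1$. An additive estimator has the same mean under both, which proves the last assertion.

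\section{Proofs of Section \ref{s:upper}}\label{app:upper}

\subsection{Proof of Proposition \ref{pr:recon}}\label{app:recon}

Let $\bar P$ be the law with initial density $p_0$ under which $Y$ jumps to each other mode at rate $\Lambda$. A law $P\in\cP$ has predictable intensities $\lambda_t(y)\leq\Lambda$ of switching to the modes $y\neq Y(t^-)$. The likelihood formula for marked point processes \cite{Jac} gives, with $T_i$ the switching times,
\begin{equation}\label{eq:dom}
\frac{\dd P}{\dd\bar P}=\prod_{T_i\leq H}\frac{\lambda_{T_i}(Y(T_i))}{\Lambda}\;\exp\int_0^H\sum_{y\neq Y(t^-)}\big(\Lambda-\lambda_t(y)\big)\,\dd t\;\leq\;e^{|\cY|\Lambda H}.
\end{equation}
Under $\bar P$, the process $J$ is Poisson. Given $Y$, the position $X(t)$ is the image of $X(0)$ under a diffeomorphism whose Jacobian is bounded above and below. So $X(t)$ has a density bounded uniformly in $t$. In particular, almost surely no switch and no observation occurs on $S$.

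By Assumption \ref{as:trans} and compactness, there is $\delta>0$ such that $|r_y\rho|\geq c$ on $\cK\cap\{|\rho|\leq\delta\}$. Also $|r_y\rho|\leq K$ on $\cK$. Two crossings on the same leg are therefore separated by a time bounded below. Hence $N\leq K(1+J(H))$, and $\EE_PN^2\leq K$ by \eqref{eq:dom}. If $\widehat N$ is a function of one observed trajectory and $\widehat C$ is its empirical mean, it follows that
\begin{equation}\label{eq:avg}
\EE_P\big|\widehat C-C_S(P)\big|\leq Kn^{-1/2}+K\,\EE_{\bar P}\big|\widehat N-N\big|.
\end{equation}

The variables $\widehat N_j$ are measurable, since the existence of one or of two compatible paths with given words is expressed by projections of $\sigma$-compact sets. For small $h$, every path on the window of cell $j$ that starts from $X(t_{j'})$ stays in $\cK$. It meets $S$ at most once on each leg, and it does not meet $S$ at all outside the event $A_j=\{|\rho(X(t_{j'}))|\leq Kh\}$. The bound on the density gives $\bar P(A_j)\leq Kh$.

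Let $\Delta_j$ be the number of switches in the window. On $\{\Delta_j\leq k\}$ the reconstruction is almost surely exact, because the starting point and the switching times have an absolutely continuous law. Thus
\[
|\widehat N_j-N_j|\leq(\Delta_j+1)\,\one_{\{\Delta_j>k\}}\,\one_{A_j}\qquad\text{almost surely}.
\]
Under $\bar P$, the variable $\Delta_j$ is Poisson with mean $O(h)$ and is independent of $A_j$. The right-hand side therefore has expectation $O(h^{k+2})$. Summing over the $H/h$ cells and using \eqref{eq:avg} proves the first claim. The indicator of a sign change of $\rho$ over cell $j$ satisfies the same inequality with $k=0$, which proves the second.

\subsection{Proof of Theorem \ref{th:affine}}\label{app:affine}

The Lie algebra is spanned by $V_+$ and the constant fields $A^ib$. So $\ell(\cdot)\equiv\kappa+1$, and Theorem \ref{th:barrier} gives the lower bound. By Proposition \ref{pr:recon}, it remains to show that the system is $\kappa$-determined. Note that $\kappa\geq1$, by Assumption \ref{as:opp}.

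The functions $t\mapsto(v,e^{-tA}b)$, $v\in\R^d$, form a space $\mathcal E$ of dimension $\kappa$. They solve a monic linear differential equation of order $\kappa$ with constant coefficients. Suppose that $f\in\mathcal E$ has $\kappa$ zeros, counted with multiplicity, in an interval of length $2h$. By Rolle's theorem, the supremum norms on this interval satisfy $\|f^{(i)}\|\leq2h\|f^{(i+1)}\|$ for $i<\kappa$. The differential equation then gives $\|f^{(\kappa)}\|\leq Kh\|f^{(\kappa)}\|$, so $f=0$ if $h$ is small.

Now take at most $\kappa-1$ interior points of an interval $I$ of length at most $h$. Complete them to $\kappa-1$ points by adding points just outside $I$. Some nonzero $f\in\mathcal E$ vanishes at all of them. By the previous paragraph, its zeros in $I$ are exactly the given points, and they are simple.

Identify the modes with $\pm1$. If two paths have the same positions at both ends of $I$, variation of constants gives
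\[
\int_If(t)\,\big(Y(t)-Y'(t)\big)\,\dd t=0\qquad\text{for all }f\in\mathcal E.
\]
This has two consequences for such a pair of paths.
\begin{enumerate}
\item If $Y$ has at most $\kappa-1$ switches inside $I$, the paths coincide on $I$. Indeed, choose $f$ with the sign of $Y$; the integrand is then nonnegative.
\item If both have at most $\kappa$ switches inside $I$, and $Y=Y'$ near one end of $I$, they coincide on $I$. By time reversal, suppose that this is the left end. At the first time at which the paths differ, one of them switches. That path has at most $\kappa-1$ later switches, so the first statement applies to the rest of $I$ and gives a contradiction.
\end{enumerate}
A path on $[0,2h]$ with at most $\kappa$ switches has at most $\kappa-1$ of them in one of the two halves. A competitor with no more switches and the same three positions agrees with it on that half, by the first statement. If neither path switches at time $h$, they agree on the other half by the second.

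\subsection{Proof of Theorem \ref{th:generic}}\label{app:generic}

\paragraph{Lower bounds.}
At any given point, finitely many of the $\psi_i$ span the jets of any given order. So the jets of the fields $r_y^\theta$ at that point have an absolutely continuous joint law. The determinant at $(0,x^*)$ of the fields $V_+$ and $(\operatorname{ad}V_+)^i(V_+-V_-)$, $0\leq i<d$, is a polynomial in these jets. It is not the zero polynomial, as \eqref{eq:chain} with $\kappa=d$ shows. Hence $\ell(x^*)=d+1$ for almost every $\theta$, and Theorem \ref{th:barrier} applies. Likewise, any $d+1$ of the velocities at $x^*$ are almost surely affinely independent, so Theorem \ref{th:many} applies when $d\geq3$ and $|\cY|\geq d+1$.

\smallskip\noindent
For the upper bound, it suffices to prove that the system is almost surely $(d-1)$-determined. Let $L$ be a common Lipschitz constant of the fields, and assume that $2hL<1$. A periodic orbit of period $T$ has mean velocity zero, so $\max|\dot x|\leq LT\max|\dot x|$ along it. Thus no nonconstant orbit has period at most $2h$, and every nonconstant leg of a path on $[0,2h]$ is an injective curve.

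\paragraph{Step 1: almost all paths are simple.}
Call a path \emph{simple} if no leg is constant, the starting points $x_0,\dots,x_k$ of its legs are distinct, and legs with the same mode $y$ lie on different orbits of $r_y^\theta$. Call a point \emph{good} if the vectors $r_y^\theta$ are pairwise linearly independent there. Since $d\geq2$, Fubini's theorem shows that, for almost every $\theta$, almost every point is good. Fix such a $\theta$.

For fixed switching times, each $x_i$ is the image of $x_0$ under a diffeomorphism. So, for almost every path, all the $x_i$ are good, and no leg is constant. Now fix $i<i'$, fix $x_0$ and the durations of the legs before leg $i'-1$, and vary the duration of leg $i'-1$. The times at which this leg passes through $x_i$ at a good point are isolated. If legs $i$ and $i'$ have the same mode, then leg $i'-1$ has another mode. The pairs of times at which it meets the orbit of leg $i$ at a good point are then isolated, by linear independence. In both cases only countably many durations are excluded. Hence almost every path is simple.

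\paragraph{Step 2: a competitor misses part of a leg.}
Let $\gamma$ be a simple path on $[0,2h]$ with $k$ switches. Let $\gamma'\neq\gamma$ be a path on $[0,2h]$ with the same starting point and $k'\leq k$ switches. We claim that some leg of $\gamma$, with mode $y$ say, is not covered by the legs of $\gamma'$ with mode $y$.

Suppose the contrary. The $k+1$ legs of $\gamma$ have distinct pairs (mode, orbit), and $\gamma'$ has at most $k+1$ legs. So the legs of the two paths are in bijection, and each leg of $\gamma$ is contained in its partner. The total durations are equal, so partners coincide. Since the $x_i$ are distinct and both paths start from $x_0$, the legs come in the same order. Thus $\gamma'=\gamma$, a contradiction.

Legs are compact. We can therefore find an interior point $X(t^*)$ of the uncovered leg, and a neighborhood of it that meets no other leg of $\gamma$ or $\gamma'$ with mode $y$. Let $B$ be a rational ball in this neighborhood with $\chi_B(X(t^*))=1$. Perturb $r_y^\theta$ by $\chi_B$ times each of the $d$ coordinate vectors, keeping the switching times fixed. To first order, the endpoint of $\gamma'$ does not move. The derivative of the endpoint of $\gamma$ is the matrix
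\[
\int\chi_B(X(t))\,M(t)\,\dd t,
\]
where the integral is over the uncovered leg and $M(t)$ is the differential of the switched flow from time $t$ to time $2h$. After division by $\int\chi_B(X(t))\,\dd t$, this matrix tends to the invertible matrix $M(t^*)$ as $B$ shrinks. Consequently, there is a set $I$ of $d$ coordinates of $\theta$ such that the difference $\Delta=X(2h)-X'(2h)$ has an invertible derivative $\partial\Delta/\partial\theta_I$.

\paragraph{Step 3: counting dimensions.}
Fix $m$, two words with $k'\leq k\leq d-1$ switches, and a set $I$ of $d$ coordinates of $\theta$. Freeze the other coordinates. Then $\Delta$ is a smooth function of $\theta_I$, the common starting point $x$, and the two vectors $s,s'$ of switching times. The set where $\Delta=0$ and $\partial\Delta/\partial\theta_I$ is invertible is a manifold of dimension $d+k+k'$. Since $k'<d$, its projection on $(\theta_I,x,s)\in\R^{2d+k}$ is Lebesgue-null.

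There are countably many choices of $m$, of the words and of $I$. By Step 2 and Fubini's theorem, for almost every $\theta$, the simple paths with at most $d-1$ switches that share both end positions with another path having no more switches form a null set. Together with Step 1, this shows that the system is $(d-1)$-determined.

\subsection{Proof of Theorem \ref{th:flat}}\label{app:flat}

We may assume that $\varepsilon_m\leq1$. For $k\geq1$, let $I_k=[2^{-k},2^{-k}+\delta_k]$, where $0<\delta_k\leq2^{-k-1}$, and where $\delta_k\leq2^{-k}\varepsilon_m^2/m$ for each of the finitely many $m$ with $2^{-k}\leq2H/m$. For every $m$, the set
\[
B_m=[-2h,2h]\cap\Big(\{0\}\cup\bigcup_kI_k\Big)
\]
then has Lebesgue measure at most $\varepsilon_m^2/m$.

Let $g_k$ be a smooth probability density supported in $I_k$. Choose increasing integers $j_k$ with $j_{k+1}-j_k\to\infty$ and $2^{-j_k}\|g_k\|_{C^k}\leq2^{-k}$. Then $g=\sum_k2^{-j_k}g_k$ is $C^\infty$ and compactly supported. Its integral $\alpha=\sum_k2^{-j_k}$ is irrational, because its binary expansion is not eventually periodic.

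Write $X=(X^1,X^2)$. Let $\Omega$ be the event that $X^1\notin B_m$ at all grid times and all switching times. Under $\bar P$, the density of $X^1(t)$ is bounded and switches occur at rate $\Lambda$. Hence
\[
\bar P(\Omega^c)\leq K(m+1+\Lambda H)\,\varepsilon_m^2/m\leq K\varepsilon_m^2.
\]

If $|X^1(t_j)|>h$, then $N_j=0$. Otherwise $X^1$ stays in $[-2h,2h]$ on cell $j$. On $\Omega$, each leg in this cell then traverses each $I_k$ either completely or not at all. For all large $k$, it traverses $I_k$ if and only if it crosses $0$. Since $|\dot X^1|=1$, each traversal of $I_k$ adds exactly $2^{-j_k}$ to $X^2$. Therefore
\[
X^2(t_{j+1})-X^2(t_j)\in N_j\,\alpha+\mathbb Q,
\]
and this relation determines $N_j$, because $\alpha$ is irrational.

Let $\widehat N_j$ be the nonnegative integer determined by this relation if $|X^1(t_j)|\leq h$ and such an integer exists, and let $\widehat N_j=0$ otherwise. Put $\widehat N=\min(\sum_j\widehat N_j,\,1/\varepsilon_m)$. On $\Omega$ we have $\sum_j\widehat N_j=N$, so
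\[
|\widehat N-N|\leq\varepsilon_m^{-1}\one_{\Omega^c}+\varepsilon_mN^2.
\]
The right-hand side has $\bar P$-expectation at most $K\varepsilon_m$, and \eqref{eq:avg} completes the proof.

\end{document}
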